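\documentclass[a4paper,12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand\N{\mathbb{N}}
\newcommand\E{\mathbb{E}}
\newcommand\R{\mathbb{R}}
\newcommand\Pro{\mathbb{P}}
\newcommand\T{\mathbb{T}}
\newcommand\G{\mathbb{G}}
\newcommand\calE{\mathcal{E}}
\newcommand\calF{\mathcal{F}}
\newcommand\calG{\mathcal{G}}
\newcommand\calM{\mathcal{M}}
\newcommand\calN{\mathcal{N}}
\newcommand\calS{\mathcal{S}}
\newcommand\calV{\mathcal{V}}
\newcommand\calZ{\mathcal{Z}}
\newcommand\bg{\mathbf{g}}
\newcommand\ind{\mathbf{1}}
\newcommand\veps{\varepsilon}
\newcommand\wh{\widehat}
\newcommand\ol{\overline}
\newcommand\br{\langle M\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{Theo}{Theorem}[section]
\newtheorem{Prop}[Theo]{Proposition}
\newtheorem{Lem}[Theo]{Lemma}
\theoremstyle{remark}
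\newtheorem{Rem}[Theo]{Remark}

\begin{document}

\title[Exact rates for BINAR processes]{Exact limit theorems for stable, critical and explosive bifurcating integer-valued autoregressive processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We find the exact almost sure rate of the weighted least squares estimator in a bifurcating integer-valued autoregressive process with offspring means $a$ and $b$. Earlier work gives an upper bound when $\max(a,b)<1$, under eighth moments. We prove a compact law of the iterated logarithm, a quadratic strong law extended to all moments, and a central limit theorem in the whole region $(a-1)(b-1)<1$. Finite variances suffice, except that the almost sure laws use an $x^2\log x$ moment when $ab\geq1$. Under a mild nondegeneracy condition, the estimator is consistent if and only if $(a-1)(b-1)\leq1$. Beyond this curve, no estimator is consistent for all immigration laws.
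\end{abstract}

\maketitle

\section{Introduction}

A bifurcating integer-valued autoregressive (BINAR) process attaches a count to each node of a binary tree, for instance the number of parasites in each cell of a dividing population. It joins the bifurcating autoregression of Cowan and Staudte \cite{CS} with the integer-valued autoregression of McKenzie \cite{McK} and Al-Osh and Alzaid \cite{AA}. If cell $n$ carries $X_n$ parasites, then its daughters carry
\[
X_{2n}=a\circ X_n+\veps_{2n},\qquad X_{2n+1}=b\circ X_n+\veps_{2n+1}.
\]
Each parasite sends on average $a$ descendants to the first daughter and $b$ to the second. The immigration terms have means $c$ and $d$ and may be correlated.

The weighted least squares (WLS) estimator $\wh\theta_n$ of $\theta=(a,c,b,d)^t$ was studied by Blandin \cite{Blandin}; see also Bercu and Blandin \cite{BB}. Let $\T_n$ be the tree up to generation $n$. When $\max(a,b)<1$ and eighth moments are finite, it is proved in \cite{Blandin} that
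\begin{equation}\label{old}
\|\wh\theta_n-\theta\|^2=O\big(n/|\T_{n-1}|\big)\qquad\text{a.s.},
\end{equation}
along with a quadratic strong law and a central limit theorem. To our knowledge, these are still the best results on this estimator.

Our aim is to replace \eqref{old} by the exact rate, and to do so without stability. If $ab<1$ and the variances are finite, we show that
\[
\limsup_{n\to\infty}\frac{|\T_{n-1}|}{2\log n}\|\wh\theta_n-\theta\|^2=\|\calV\|\qquad\text{a.s.},
\]
where $\calV$ is the asymptotic covariance matrix. In the larger region $(a-1)(b-1)<1$, the exact order of the squared error is $(\log n)/H_{n-1}$, where $H_n=\sum_{k\in\T_n}(1+X_k)^{-1}$. The quadratic strong law and the central limit theorem persist there under a random normalization. We determine the growth of $H_n$ for all $(a,b)$, and we show that consistency is lost exactly when $(a-1)(b-1)>1$. For example, when $a=b$ the threshold is $2$ and not $1$.

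Several lines of work are close to ours. For a single branching process with immigration, the weights come from Wei and Winnicki \cite{WW}, whose study of the critical case was completed by Lu \cite{Lu}. There, the immigration mean cannot be estimated once the offspring mean exceeds one \cite{WW}, in line with Lockhart \cite{Lockhart}. On trees, the martingale method is due to Bercu, de Saporta and G\'egout-Petit \cite{BSG}, and we use a random lineage as in Guyon \cite{Guyon}. That lineage is a branching process with immigration in a random environment. Its ergodicity for $ab<1$ goes back to Key \cite{Key}, and Bansaye \cite{Bansaye} derived a weak law of large numbers on the tree. Bitseki Penda, Djellout and Guillin \cite{BDG} obtained a law of the iterated logarithm and an almost sure central limit theorem for ergodic bifurcating chains, for functionals having moments of all orders. Finally, the two mechanisms which compete in the growth of $H_n$ are known from lower deviations and harmonic moments in a random environment \cite{BaBo,GLM}. The three cases met at $a=b=1$ mirror those found in \cite{LZ} for one critical process.

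Sections 2 and 3 set up the model and the estimator. Section 4 introduces the martingales and Section 5 states the results. The proofs follow in the order of the statements.

\section{Bifurcating integer-valued autoregressive processes}

Let $\N=\{0,1,\ldots\}$. For $n\geq1$, set
\begin{equation}\label{model}
X_{2n}=\sum_{i=1}^{X_n}Y_{n,i}+\veps_{2n},\qquad X_{2n+1}=\sum_{i=1}^{X_n}Z_{n,i}+\veps_{2n+1},
\end{equation}
all variables being $\N$-valued. Each of the families $(Y_{n,i})$, $(Z_{n,i})$ and $((\veps_{2n},\veps_{2n+1}))$ is i.i.d., and these families and $X_1$ are independent. In \cite{Blandin} the hypotheses are phrased through conditional moments, but Sections 6 and 7 there rely on this independence, so we make it explicit. We write $Y=Y_{1,1}$ and $Z=Z_{1,1}$. The means of $Y,Z,\veps_2,\veps_3$ are $a,b,c,d\in(0,\infty)$, and $\ol a=(a+b)/2$, $\ol c=(c+d)/2$.

Nothing is assumed about the law of $X_1$. In the proofs we condition on $X_1$, and $\Pro_x$, $\E_x$ refer to $X_1=x$. By \eqref{model}, every $X_k$ is a nondecreasing function of $X_1$.

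Let $\G_n=\{2^n,\ldots,2^{n+1}-1\}$, $\T_n=\G_0\cup\cdots\cup\G_n$, $t_n=|\T_n|$ and $\calF_n=\sigma(X_k,k\in\T_n)$. For a function $f$ on $\N$, put
\[
G_n(f)=\sum_{k\in\G_n}f(X_k),\qquad Qf(x)=\E_x[f(X_2)+f(X_3)].
\]
Then $\E[G_{n+\ell}(f)|\calF_n]=G_n(Q^\ell f)$. The values along a uniformly chosen lineage form a Markov chain $(\xi_n)_{n\geq0}$ with kernel $P=Q/2$. We also set
\[
w(x)=\frac1{1+x},\qquad\varphi(s)=a^{-s}+b^{-s},\qquad\lambda=\min_{0\leq s\leq1}\varphi(s).
\]
If $\min(a,b)\leq1$, then $\lambda>1$; otherwise $\lambda=\varphi(1)$. Therefore
\[
(a-1)(b-1)<1\iff\varphi(1)>1\iff\lambda>1.
\]

\section{Weighted least-squares estimation}

Let $c_k=1+X_k$, $\Phi_k=(X_k,1)^t$ and
\[
W_k=\begin{pmatrix}V_{2k}\\V_{2k+1}\end{pmatrix}=\begin{pmatrix}X_{2k}-aX_k-c\\X_{2k+1}-bX_k-d\end{pmatrix}.
\]
The estimator of \cite{Blandin} minimizes $\sum_{k\in\T_{n-1}}\|W_k\|^2/c_k$, viewed as a function of the parameter. Hence
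\begin{equation}\label{wls}
\wh\theta_n-\theta=(I_2\otimes S_{n-1})^{-1}\sum_{k\in\T_{n-1}}\frac{W_k\otimes\Phi_k}{c_k},\qquad S_n=\sum_{k\in\T_n}\frac{\Phi_k\Phi_k^t}{c_k}.
\end{equation}
An expression involving the inverse of a singular matrix is set to zero; this will affect only finitely many $n$. Define
\[
k_n=\sum_{i\in\G_n}c_i,\qquad h_n=G_n(w),\qquad K_n=\sum_{j=0}^nk_j,\qquad H_n=\sum_{j=0}^nh_j,
\]
so that
\begin{equation}\label{Sn}
S_n=\begin{pmatrix}K_n-2t_n+H_n&t_n-H_n\\t_n-H_n&H_n\end{pmatrix},\qquad\det S_n=K_nH_n-t_n^2.
\end{equation}
Our hypotheses are the following.
\begin{enumerate}
\item[\textbf{(H.1)}] The variances $\sigma_a^2,\sigma_b^2,\sigma_c^2,\sigma_d^2$ of $Y,Z,\veps_2,\veps_3$ are finite and positive, and $\rho=\mathrm{Cov}(\veps_2,\veps_3)$ satisfies $\rho^2<\sigma_c^2\sigma_d^2$.
\item[\textbf{(H.2)}] If $\min(a,b)>1$, then $\Pro(\veps_2\geq1,\veps_3\geq1)>0$.
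\item[\textbf{(H.3)}] If $ab\geq1$, then $\E[U^2\log(1+U)]<\infty$ for $U=Y,Z,\veps_2,\veps_3$.
\end{enumerate}
We assume (H.1) and (H.2) throughout, and (H.3) only where stated. Both (H.2) and (H.3) are void when $ab<1$, and in particular in the setting of \cite{Blandin}. Hypothesis (H.2) only forbids that an empty cell always has an empty daughter. It holds whenever $\rho\geq0$.

\section{A martingale approach}

Given $\phi:\N\to\R^p$ with $\|\phi\|\leq1$, define
\[
M_n=\sum_{k\in\T_{n-1}}W_k\otimes\phi(X_k),\qquad\Sigma_n=I_2\otimes\sum_{k\in\T_n}c_k\phi(X_k)\phi(X_k)^t.
\]
Then $(M_n)$ is a martingale with bracket
\[
\br_n=\sum_{k\in\T_{n-1}}\Gamma(X_k)\otimes\phi(X_k)\phi(X_k)^t,\qquad
\Gamma(x)=x\Gamma_0+\begin{pmatrix}\sigma_c^2&\rho\\\rho&\sigma_d^2\end{pmatrix},
\]
where $\Gamma_0=\diag(\sigma_a^2,\sigma_b^2)$. Put
\begin{equation}\label{en}
e_n=\Sigma_{n-1}^{-1}M_n,\qquad\calV_n=\Sigma_{n-1}^{-1}\br_n\Sigma_{n-1}^{-1},\qquad\calZ_n=\calV_n^{-1/2}e_n.
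\end{equation}
Unless another choice is specified, $\phi(x)=w(x)(x,1)^t$, and then $e_n=\wh\theta_n-\theta$.

Matrices carry the operator norm and the order of quadratic forms. Consider sequences of numbers or matrices which are eventually positive definite. We write $A_n\asymp B_n$ if $B_n/C\leq A_n\leq CB_n$ eventually for some $C$, and $A_n\sim B_n$ if this holds for every $C>1$. We say that $(A_n)$ is \emph{expanding} if $A_m\leq Cq^{n-m}A_n$ for all large $m\leq n$, with some $C$ and $q<1$. In almost sure statements such constants may be random. Note that
\begin{equation}\label{root}
A_n\sim B_n\quad\Longrightarrow\quad A_n^{-1/2}B_n^{1/2}\to I.
\end{equation}
Indeed, these products have positive eigenvalues and their singular values tend to one. Any limit point is thus an orthogonal matrix with nonnegative eigenvalues. Note also that, by (H.1), $\Gamma(x)$ lies between two constant multiples of $(1+x)I_2$. Hence $\br_n$ lies between two constant multiples of $\Sigma_{n-1}$.

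Let $E$ be an event of $\sigma(X_k,k\geq1)$ and let $\bg$ be a standard Gaussian vector. We shall study the following three properties of a pair $(e_n,\calV_n)$ on $E$.
\begin{enumerate}
\item[(CLT)] For every bounded continuous $f$, $\E[f(\calZ_n)\ind_E]\to\E[f(\bg)]\Pro(E)$.
\item[(LIL)] Almost surely on $E$, the sequence $\calZ_n/\sqrt{2\log n}$ is bounded and its set of limit points is the closed unit ball. Moreover, for each fixed matrix $U\neq0$,
\[
\limsup_{n\to\infty}\frac{\|Ue_n\|^2}{2\|U\calV_nU^t\|\log n}=1\qquad\text{a.s. on }E.
\]
\item[(QSL)] For every continuous $f$ of polynomial growth,
\[
\lim_{n\to\infty}\frac1n\sum_{k=1}^nf(\calZ_k)=\E[f(\bg)]\qquad\text{a.s. on }E.
\]
\end{enumerate}

\section{Main results}

We begin with the laws of large numbers. The first lemma is close to results of \cite{Key,Bansaye}, and we prove it in the form that we need.

\begin{Lem}\label{LLN}
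If $ab<1$, then $P$ has a unique invariant law. A variable $T$ with this law is nondegenerate, and $2^{-n}G_n(f)\to\E[f(T)]$ a.s.\ for every bounded $f$. For all $a$ and $b$, almost surely,
\[
k_n\sim\begin{cases}2^n\,\E[1+T]&\text{if }a+b<2,\text{ and then }\E[T]<\infty,\\ \ol c\,n2^n&\text{if }a+b=2,\\k_\infty(a+b)^n&\text{if }a+b>2,\text{ with }0<k_\infty<\infty.\end{cases}
\]
\end{Lem}

Cells with few parasites carry the most information on $(c,d)$. Let
\[
\calS=\Big\{\liminf_{k\to\infty}X_k<\infty\Big\},\qquad N_n(z)=\#\{k\in\G_n:X_k\leq z\}.
\]
We define a random variable $R$, equal to $0$ outside $\calS$. If $\Pro(Y=0)>0$, let $o$ be the least possible value of $\veps_2$, and put $R=\lim Q^n(o,o)^{1/n}$ on $\calS$. If only $Z$ can vanish, use $\veps_3$ instead. If neither can vanish, put $R=Q(x,x)$ on $\{\liminf X_k=x\}$.

\begin{Lem}\label{small}
Almost surely on $\calS$, we have $R>1$, and for every large $z$ and every $r\in(1,R)$,
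\[
N_n(z)^{1/n}\to R,\qquad N_m(z)\leq Cr^{m-n}N_n(z)\quad\text{for all large }m\leq n.
\]
\end{Lem}

Let $\calE$ be the whole space if $(a-1)(b-1)<1$, and let $\calE=\calS$ otherwise.

\begin{Prop}\label{info}
The following statements hold almost surely.
\begin{enumerate}[\rm(a)]
\item If $ab<1$, then $H_n\sim t_n\E[w(T)]$.
\item If $ab=1$ and $a\neq b$, then $H_n\sim\kappa t_n/\sqrt n$, with the constant $\kappa\in(0,\infty)$ given by \eqref{kappa}.
\item If $a=b=1$, let $\tau=2(c+d)/(\sigma_a^2+\sigma_b^2)$. Then $H_n=t_nn^{-\min(\tau,1)+o(1)}$. Moreover, $\ol c\,nH_n/t_n$ tends to $\tau/(\tau-1)$ if $\tau>1$, and to infinity if $\tau\leq1$.
\item If $ab>1$, then $H_n^{1/n}\to\max(1,\lambda,R)<2$.
\item If $(a-1)(b-1)\geq1$, then $\Pro(\calS^c)>0$. On $\calS^c$, we have $h_n\to h_\infty\in(0,\infty)$ in the case of equality, and $H_\infty<\infty$ otherwise.
\item In all cases $S_n\asymp\diag(K_n,H_n)$. On $\calE$, the sequences $(h_n)$, $(H_n)$ and $(S_n)$ are expanding.
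\end{enumerate}
\end{Prop}

The next criterion does not require a deterministic equivalent of the bracket. For $k\in\G_n$, set
\[
A_k=(I+\br_{n+1})^{-1/2}(I_2\otimes\phi(X_k)),\qquad\gamma_k=\|A_k\|\leq1.
\]

\begin{Prop}\label{gauss}
Let $\phi$ be arbitrary with $\|\phi\|\leq1$. Suppose that, almost surely on $E$, the sequence $(\Sigma_n)$ is expanding and, for every $\ell\geq1$,
\begin{equation}\label{pred}
\E[\Sigma_{n-1}|\calF_{n-\ell}]\sim\Sigma_{n-1},\qquad\E[\br_n|\calF_{n-\ell}]\sim\br_n.
\end{equation}
Then $\calZ_n=O(n)$ a.s.\ on $E$, and {\rm(CLT)} holds on $E$. Suppose in addition either that the moments in {\rm(H.3)} are finite, or that, as $y\to\infty$,
\begin{equation}\label{count}
\nu(y):=\sum_{k\geq1}c_k\ind_{\{\gamma_k\geq1/y\}}=O(y^2)\qquad\text{a.s. on }E.
\end{equation}
Then {\rm(LIL)} and {\rm(QSL)} hold on $E$.
\end{Prop}

We can now state the main theorem. Recall that $\calE$ has probability one when $(a-1)(b-1)<1$.

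\begin{Theo}\label{main}
Assume {\rm(H.1)} and {\rm(H.2)}. On $\calE$, the estimator $\wh\theta_n$ tends to $\theta$ almost surely, and $(\wh\theta_n-\theta,\calV_n)$ satisfies {\rm(CLT)}. Under {\rm(H.3)}, it also satisfies {\rm(LIL)} and {\rm(QSL)} on $\calE$. In particular,
\[
\limsup_{n\to\infty}\frac{H_{n-1}}{\log n}\|\wh\theta_n-\theta\|^2\quad\text{and}\quad
\limsup_{n\to\infty}\frac{K_{n-1}}{\log n}\big((\wh a_n-a)^2+(\wh b_n-b)^2\big)
\]
then belong to $(0,\infty)$ almost surely on $\calE$.
\end{Theo}

When $ab<1$ the normalization can be made deterministic. If $a+b<2$, let $\calV=\Lambda^{-1}L\Lambda^{-1}$, where, as in \cite{Blandin},
\[
\Lambda=I_2\otimes\E\left[w(T)\begin{pmatrix}T^2&T\\T&1\end{pmatrix}\right],\qquad
L=\E\left[w(T)^2\,\Gamma(T)\otimes\begin{pmatrix}T^2&T\\T&1\end{pmatrix}\right].
\]
If $a+b\geq2$, let $\calV=\E[w(T)]^{-2}\,\E[w(T)^2\Gamma(T)]\otimes\diag(0,1)$.

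\begin{Theo}\label{ergodic}
Assume only {\rm(H.1)} and $ab<1$. Then $\sqrt{t_{n-1}}(\wh\theta_n-\theta)$ converges in law to $\calN(0,\calV)$, and
\begin{equation}\label{lil}
\limsup_{n\to\infty}\frac{t_{n-1}}{2\log n}\|\wh\theta_n-\theta\|^2=\|\calV\|\qquad\text{a.s.}
\end{equation}
For every continuous $f$ of polynomial growth,
\begin{equation}\label{qsl}
\lim_{n\to\infty}\frac1n\sum_{k=1}^nf\big(\sqrt{t_{k-1}}(\wh\theta_k-\theta)\big)=\E[f(\calV^{1/2}\bg)]\qquad\text{a.s.}
\end{equation}
\end{Theo}

\begin{Rem}
Theorem 5.4 of \cite{Blandin} follows from \eqref{lil} and from \eqref{qsl} with $f(x)=x^t\Lambda x$. In \eqref{qsl} the averages of all powers converge, although the observations may have only two moments. Under (H.3), Theorem \ref{main} and Proposition \ref{info} give the exact order $\sqrt n(\log n)/t_n$ for the squared error when $ab=1$ and $a\neq b$. They also show that \eqref{old} fails on $\calE$ as soon as $ab>1$.
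\end{Rem}

Our last theorem describes the complement of $\calE$.

\begin{Theo}\label{beyond}
Assume {\rm(H.1)}, {\rm(H.2)} and $(a-1)(b-1)\geq1$.
\begin{enumerate}[\rm(i)]
\item The pair $\big((\wh a_n-a,\wh b_n-b)^t,\Gamma_0/K_{n-1}\big)$ satisfies {\rm(CLT)}, {\rm(LIL)} and {\rm(QSL)} on $\calS^c$.
\item If $(a-1)(b-1)=1$, then $\wh\theta_n\to\theta$ a.s., and $\big((\wh c_n-c,\wh d_n-d)^t,\Gamma_0/H_{n-1}\big)$ satisfies {\rm(CLT)} on $\calS^c$, where $H_n\sim nh_\infty$.
\item If $(a-1)(b-1)>1$, then $\wh c_n$ converges a.s.\ on $\calS^c$, and its limit differs from $c$ with positive probability. Moreover, there is another immigration law satisfying {\rm(H.1)} and {\rm(H.2)} such that no estimator of $\E[\veps_2]$ is weakly consistent under both laws.
\end{enumerate}
Together with Theorem \ref{main}, this shows that $\wh\theta_n$ is consistent, weakly or strongly, if and only if $(a-1)(b-1)\leq1$.
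\end{Theo}

\begin{Rem}
Both behaviors can occur in one model. If $X_1=0$ and $\Pro(\veps_2=0)+\Pro(\veps_3=0)>1$, the empty cells contain a supercritical Galton--Watson tree. Then $0<\Pro(\calS)<1$ whenever $(a-1)(b-1)\geq1$.

We do not know whether (H.3) can be removed, and we do not identify the subexponential factors in Proposition \ref{info}(d). The variance estimators of \cite{Blandin} are not considered here.
\end{Rem}

\section{Proof of Lemma \ref{LLN}}

We first record two bounds valid for all $a$ and $b$. Given $\calF_m$, the subtrees rooted in $\G_m$ are independent. Hence, for $|f|\leq1$ and $m\leq n$,
\begin{equation}\label{var}
\E\big[\big(2^{-n}G_n(f)-2^{-m}G_m(P^{n-m}f)\big)^2\big]\leq2^{-m}.
\end{equation}
Next, build the chains $\xi^x$ and $\xi^0$ started at $x$ and $0$ from the same variables. Let $\Pi_i$ be the product of the first $i$ offspring means along the lineage; its factors are i.i.d.\ and equal $a$ or $b$ with probability $1/2$. Given the lineage, the nonnegative integer $\xi^x_i-\xi^0_i$ has mean $x\Pi_i$, and it stays at zero once it vanishes. Therefore
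\begin{equation}\label{coupling}
d_j(x):=\Pro(\xi^x_j\neq\xi^0_j)\leq\E\big[\min\big(1,x\min_{i\leq j}\Pi_i\big)\big].
\end{equation}

Suppose that $ab<1$, and choose $s\in(0,1]$ with $q=(a^s+b^s)/2<1$. Then $d_j(x)\leq x^sq^j$. Jensen's inequality gives $\E_x[\xi_1^s]\leq qx^s+C$, so that $\sup_i\E_x[\xi_i^s]<\infty$. For $|f|\leq1$, it follows that $|P^{i+j}f(0)-P^jf(0)|\leq Cq^j$. Thus $P^j(0,\cdot)$ converges in total variation to an invariant law, and
\[
|P^jf(x)-\E[f(T)]|\leq C(1+x^s)q^j.
\]
This gives uniqueness, and $T$ is nondegenerate because every $P(x,\cdot)$ is. Taking $m=\lfloor n/2\rfloor$ in \eqref{var}, we see that $\E|2^{-n}G_n(f)-\E[f(T)]|$ decays geometrically. The almost sure convergence follows.

Now let $a$ and $b$ be arbitrary, and set $x_n=2^{-n}\sum_{k\in\G_n}X_k$, so that $k_n=2^n(1+x_n)$. Given $\calF_n$, the variable $x_{n+1}$ has mean $\ol ax_n+\ol c$ and variance at most $C2^{-n}(1+x_n)$. By Chebyshev's inequality and the Borel--Cantelli lemma,
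\begin{equation}\label{mean}
x_{n+1}=(\ol a+\delta_n)x_n+\ol c+\delta_n,\qquad\delta_n=O(n2^{-n/2})\quad\text{a.s.}
\end{equation}
Since $\sum|\delta_n|<\infty$ and $\ol c>0$, we obtain $x_n\to\ol c/(1-\ol a)$ if $\ol a<1$, and $x_n\sim\ol cn$ if $\ol a=1$. If $\ol a>1$, then $x_n/\ol a^{\,n}$ has a positive finite limit. In the first case $ab<1$, Fatou's lemma gives $\E[T]<\infty$, and invariance gives $\E[T]=\ol c/(1-\ol a)$.\qed

\section{Proof of Lemma \ref{small}}

Let $f\geq0$ be bounded and let $\ell\geq1$. Given $\calF_n$, the variable $G_{n+\ell}(f)$ is a sum of independent terms in $[0,2^\ell\sup f]$. Its conditional variance is thus at most $CG_n(Q^\ell f)$. Chebyshev's inequality, the Borel--Cantelli lemma and the bound $n\sqrt u\leq u/n+n^3$ yield
\begin{equation}\label{conc}
G_{n+\ell}(f)=\big(1+O(1/n)\big)G_n(Q^\ell f)+O(n^3)\qquad\text{a.s.}
\end{equation}
Suppose moreover that $Qf\geq pf$ and $Q^\ell f\geq2r^\ell f$, with $p>0$ and $r>1$. Then, almost surely on the event that $G_n(f)$ grows at least geometrically along some arithmetic progression,
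\begin{equation}\label{growth}
G_m(f)\leq Cr^{m-n}G_n(f)\qquad\text{for all large }m\leq n.
\end{equation}
Indeed, \eqref{conc} with one step extends the geometric growth to all $n$. The term $O(n^3)$ is then negligible, so that $G_{n+1}(f)\geq pG_n(f)/2$ and $G_{n+\ell}(f)\geq r^\ell G_n(f)$ eventually.

We call a cell of value $x$ an $x$-cell. We use the classical fact that a supercritical Galton--Watson process with bounded offspring is, on survival, asymptotic to a positive multiple of its mean \cite{AN}.

\subsection*{First case: one of the offspring laws charges zero}
By symmetry, assume that $\Pro(Y=0)>0$. Then $p_z=\min_{x\leq z}Q(x,o)>0$ for every $z$. By the conditional Borel--Cantelli lemma, there are infinitely many $o$-cells a.s.\ on $\calS$. The sequence $Q^n(o,o)$ is positive and supermultiplicative, so that $R_0=\lim Q^n(o,o)^{1/n}$ exists and $Q^n(o,o)\leq R_0^n$.

We may assume that $\Pro(\calS)>0$, and we claim that then $\Pro_o(\calS)>0$. Otherwise $\Pro_x(\calS)=0$ for all $x\geq o$, by monotonicity. Every even cell has a value at least $o$. The line $1,3,7,\ldots$ also reaches $[o,\infty)$ almost surely, since below $o$ it increases with probability bounded away from zero. Up to a finite set, the tree is thus a finite union of subtrees whose roots have values at least $o$. This would give $\Pro(\calS)=0$.

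Under $\Pro_o$, link each $o$-cell to its nearest ancestor of value $o$. This defines a Galton--Watson tree, possibly with infinite degrees, which is infinite with positive probability. Its root has at least two children on the event $\{X_2=X_6=o\}$, which has positive probability. Hence $\sum_nf_n>1$, where $f_n$ is the mean number of children of the root lying in $\G_n$. As $Q^n(o,o)$ is the renewal sequence of $(f_n)$, we get $R_0>1$.

Fix $z\geq o$ and $r\in(1,R_0)$, and choose $\ell$ with $p_zQ^{\ell-1}(o,o)\geq2r^\ell$. The function $f=\ind_{[0,z]}$ satisfies $Qf\geq p_zf$ and $Q^\ell f\geq2r^\ell f$. Each $o$-cell starts a Galton--Watson process, in which the children of a cell are its descendants of value $o$ born $\ell$ generations later. Its mean is $Q^\ell(o,o)>1$. On $\calS$, the probability given $\calF_n$ that one of these processes survives does not tend to zero. By L\'evy's zero-one law, one of them survives a.s.\ on $\calS$. Hence \eqref{growth} applies. It gives the required inequality, and also $\liminf N_n(z)^{1/n}\geq R_0$.

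Conversely, $\E_o[N_n(z)]\leq Q^{n+1}(o,o)/p_z\leq CR_0^n$. Decomposing the tree along the line $1,3,7,\ldots$ and using monotonicity, we find for every $x$ that
\[
\E_x[N_n(z)]\leq1+\sum_{j<n}\E_o[N_j(z)]\leq CR_0^n.
\]
The Borel--Cantelli lemma gives $\limsup N_n(z)^{1/n}\leq R_0$.

\subsection*{Second case: $Y\geq1$ and $Z\geq1$}
Here $\min(a,b)>1$, the values never decrease along a lineage, and
\[
Q(x,x)=\Pro(Y=1)^x\Pro(\veps_2=0)+\Pro(Z=1)^x\Pro(\veps_3=0).
\]
On $\{\liminf X_k=x\}$, only finitely many cells have a value below $x$. The $x$-cells thus form finitely many Galton--Watson trees of mean $R=Q(x,x)$, and one of these is infinite. By (H.2), their offspring law charges zero. Hence $R>1$ and $G_n(\ind_{\{x\}})\asymp R^n$. For $y>x$ we have $Q(y,y)<R$, and \eqref{conc} gives
\[
G_{n+1}(\ind_{\{y\}})\leq\big(Q(y,y)+o(1)\big)G_n(\ind_{\{y\}})+3N_n(y-1)+O(n^3).
\]
By induction on $y$, we conclude that $N_n(z)\asymp R^n$ for every $z\geq x$.\qed

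\section{Proof of Proposition \ref{info}}

Part (a) follows from Lemma \ref{LLN}. The other parts rest on two lemmas.

\begin{Lem}\label{drift}
Uniformly in $s\in[0,1]$, we have $|Qw^s-\varphi(s)w^s|\leq Csw^{1+s}$. Moreover, $Qw^2(x)/w^2(x)\to\varphi(2)$ as $x\to\infty$.
\end{Lem}

\begin{proof}
Under $\Pro_x$, let $U=(1+X_2)/(a(1+x))$, so that $w^s(X_2)=a^{-s}w^s(x)U^{-s}$. Both $\E_x[U-1]$ and $\E_x[(U-1)^2]$ are $O(w(x))$. We have $1/U\leq a(1+x)$. Since $Y\geq0$, Chernoff's bound shows that $\Pro_x(U<1/2)$ decays exponentially in $x$. Hence $\E_x[U^{-2}]\to1$. The identity $1/U=2-U+(U-1)^2/U$ also gives $\E_x[1/U]=1+O(w(x))$. It remains to take expectations in
\[
1-s(U-1)\leq U^{-s}\leq1+s(1/U-1),
\]
and to argue in the same way for $X_3$.
\end{proof}

\begin{Lem}\label{lower}
Let $\varrho_n=\sum_{k\in\G_n}1/\E_1[c_k]$. Then
\[
Q^nw\geq\varrho_nw,\qquad\E_x[1/h_n]\leq(1+x)/\varrho_n,\qquad\liminf_{n\to\infty}\varrho_n^{1/n}\geq\lambda.
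\]
If $\min(a,b)>1$, then $\inf_n\varrho_n/\lambda^n>0$.
\end{Lem}

\begin{proof}
The map $x\mapsto\E_x[c_k]$ is affine with nonnegative coefficients, so that $\E_x[c_k]\leq(1+x)\E_1[c_k]$. The first two bounds follow from Jensen's inequality, because $y\mapsto1/y$ is convex and $(y_k)\mapsto(\sum1/y_k)^{-1}$ is concave.

We have $\E_1[c_k]\leq C\sum_{j=0}^n\Pi_j$, where $\Pi_j$ now denotes the product of the last $j$ means on the path to $k\in\G_n$. Let $s$ minimize $\varphi$ on $[0,1]$. Under $\widetilde\Pro$, let the steps of the path be i.i.d., left or right with probabilities $a^{-s}/\lambda$ and $b^{-s}/\lambda$. Then
\[
\varrho_n\geq\frac{\lambda^n}{C}\,\widetilde\E\bigg[\frac{\Pi_n^s}{\sum_{j=0}^n\Pi_j}\bigg].
\]
The walk $\log\Pi_j$ has drift $\mu=-\varphi'(s)/\varphi(s)$, and the minimality of $s$ gives $s\mu=\max(\mu,0)$. By the law of large numbers, the ratio in brackets is $e^{o(n)}$ almost surely, which proves the third bound. If $\min(a,b)>1$, then $s=1$ and the ratio is bounded away from zero.
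\end{proof}

For parts (b) and (c), let $u_n=P^nw$. By monotonicity, $u_n(x)$ is nonincreasing in $x$, and hence $u_n(0)$ is nonincreasing in $n$. With $m=\lceil6\log_2n\rceil$, it follows from \eqref{var} that
\begin{equation}\label{reduce}
2^{-n}h_n=2^{-m}G_m(u_{n-m})+O(n^{-2})\qquad\text{a.s.}
\end{equation}
It is enough to prove (b) and (c) with $2^{-n}h_n$ in place of $H_n/t_n$.

\subsection*{Proof of (b)}
Assume that $a<1$, so that $\Pro(Y=0)>0$. Let $\sigma=\inf\{n\geq1:\xi_n=o\}$. As $\varphi(1)>2$, Lemma \ref{drift} provides $\delta>0$ and $z\geq o$ such that $Pw\geq(1+2\delta)w$ outside $[0,z]$. Hence $2\delta w\leq Pw-w+C\ind_{[0,z]}$. Each visit to $[0,z]$ is followed by $o$ with probability bounded below, so the mean number of such visits before $\sigma$ is finite. Summing the last inequality along the chain, we get
\[
\E_x\Big[\sum_{0\leq n<\sigma}w(\xi_n)\Big]<\infty\qquad(x\in\N).
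\]
For $|f|\leq Cw$ and $0<y\leq1$, put $\mu_y(f)=\E_o[\sum_{0\leq n<\sigma}y^nf(\xi_n)]$. For $y<1$, the strong Markov property gives
\begin{equation}\label{renew}
\sum_{n\geq0}y^nP^nf(0)=J_y\,\mu_y(f)+O(1),\qquad J_y=\frac{\E_0[y^\sigma]}{1-\E_o[y^\sigma]},
\end{equation}
uniformly in $y$ and in such $f$. For small $s>0$, take
\[
y=\frac2{\varphi(s)}=\frac1{\cosh(s\log a)},\qquad g_s=\frac{w^s-yPw^s}{s}.
\]
Lemma \ref{drift} gives $|g_s|\leq Cw$, and $g_s\to g=\log w-P\log w$ pointwise as $s\to0$. For $f=g_s$, the series in \eqref{renew} telescopes to $1/s$. By dominated convergence,
\begin{equation}\label{sJ}
sJ_y\big(\mu_1(g)+o(1)\big)\to1.
\end{equation}

Let us show that $sJ_y$ is bounded. Set $F=w^s-Asw$, with $A$ a large constant. For small $s$ we have $F\geq0$, and outside $[0,z]$,
\[
F-yPF=s\big(g_s+A(yPw-w)\big)\geq s(A\delta-C)w\geq0.
\]
On $[0,z]$ we have $F\geq1-A's$, where $A'=A+\log(1+z)$. Stopping $y^nF(\xi_n)$ when the chain enters $[0,z]$, we obtain $\E_x[y^\sigma]\leq(1+x)^{-s}/(1-A's)$ for $x>z$. Fix $x'$ with $\log(1+x')>A'+1$. For small $s$ and all $x\geq x'$, this bound is at most $1-s$. From $o$, the chain increases strictly until it exceeds $x'$ with some probability $p>0$. Hence $1-\E_o[y^\sigma]\geq ps$, as required.

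It now follows from \eqref{sJ} that $\mu_1(g)>0$ and $sJ_y\to1/\mu_1(g)$. Since $1-y\sim s^2(\log a)^2/2$, formula \eqref{renew} with $f=w$ reads
\begin{equation}\label{kappa}
\sum_{n\geq0}y^nu_n(0)\sim\frac{\kappa\sqrt\pi}{\sqrt{1-y}},\qquad\kappa=\frac{|\log a|}{\sqrt{2\pi}}\,\frac{\mu_1(w)}{\mu_1(g)}.
\end{equation}
For a monotone sequence, this is equivalent to $u_n(0)\sim\kappa/\sqrt n$, by Karamata's Tauberian theorem \cite[Section XIII.5]{Feller}.

Finally, with $j=\lfloor n/2\rfloor$, we have $0\leq u_n(0)-u_n(x)\leq d_j(x)u_{n-j}(0)$. The walk $\log\Pi_i$ is symmetric and nondegenerate. By \eqref{coupling} and the reflection principle, $d_j(x)\to0$ uniformly for $x\leq n^C$. By Lemma \ref{LLN}, all values in $\G_m$ are eventually bounded by a fixed power of $n$. Thus \eqref{reduce} gives $2^{-n}h_n\sim\kappa/\sqrt n$.

\subsection*{Proof of (c)}
Let $v=(\sigma_a^2+\sigma_b^2)/4$, so that $\tau=\ol c/v$. Put $\psi_0(y)=-\log\E[e^{-yY}]$ and $\chi_0(y)=-\log\E[e^{-y\veps_2}]$, and define $\psi_1,\chi_1$ from $Z,\veps_3$. Let $(i_j)$ be independent fair bits. For $y_0=y>0$, set
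\[
y_j=\psi_{i_j}(y_{j-1}),\qquad D_n=\exp\Big(-\sum_{j=1}^n\chi_{i_j}(y_{j-1})\Big).
\]
Then $0<y_j\leq y_{j-1}$, and successive conditioning gives $\E_x[e^{-y\xi_n}]=\E[D_ne^{-xy_n}]$. As $y\to0$, we have $1/\psi_0(y)-1/y\to\sigma_a^2/2$ and $\chi_0(y)\sim cy$, and similarly for the index $1$. Hence, for fixed $t$,
\[
\E[D_1(y/y_1)^t]=1+(tv-\ol c)y+o(y).
\]
Fix $0<\tau_-<\tau<\tau_+$ and $0<v_-<v<v_+$. For $y\leq y_*$, with $y_*$ small enough, $D_n(y/y_n)^{\tau_-}$ is a supermartingale and $D_n(y/y_n)^{\tau_+}$ is a submartingale. Moreover $1\leq y/y_n\leq1+Cn$. By Hoeffding's inequality for $(i_j)$, we have $1+v_-ny\leq y/y_n\leq1+v_+ny$ outside an event of exponentially small probability. Consequently, uniformly in $y\leq y_*$,
\begin{equation}\label{laplace}
(1+v_+ny)^{-\tau_+}-O(n^{-2})\leq\E[D_n]\leq(1+v_-ny)^{-\tau_-}+O(n^{-2}).
\end{equation}

We insert this into \eqref{reduce} through $u_n(x)=\int_0^\infty e^{-y}\E_x[e^{-y\xi_n}]dy$. For the upper bound, use $u_n(x)\leq u_n(0)$ and the monotonicity of the Laplace transform beyond $y_*$. For the lower bound, use $\E_x[e^{-y\xi_n}]\geq e^{-xy}\E[D_n]$, Jensen's inequality over $\G_m$, and the fact that the average value in $\G_m$ is $O(\log n)$. With $n'=n-m\sim n$, we get
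\begin{align*}
2^{-n}h_n&\leq\int_0^{y_*}(1+v_-n'y)^{-\tau_-}dy+O(n^{-\tau_-}+n^{-2}),\\
2^{-n}h_n&\geq(1-o(1))\int_0^{(\log n)^{-2}}(1+v_+n'y)^{-\tau_+}dy-O(n^{-2}).
\end{align*}
Each integral is equivalent to $1/(nv_\pm(\tau_\pm-1))$ if $\tau_\pm>1$, and equals $n^{-\tau_\pm+o(1)}$ if $\tau_\pm<1$. Letting $\tau_\pm\to\tau$ and $v_\pm\to v$ proves (c).

\subsection*{Proof of (d)}
By Lemma \ref{lower} and the Borel--Cantelli lemma, for all $a$ and $b$,
\begin{equation}\label{hlow}
\liminf_{n\to\infty}h_n^{1/n}\geq\lambda\qquad\text{a.s.}
\end{equation}
Also $h_n\geq N_n(z)/(1+z)$ and $H_n\geq h_0$, so Lemma \ref{small} completes the lower bound. Let $s$ minimize $\varphi$ on $[0,1]$ and let $\delta>0$. For large $z$, Lemma \ref{drift} and \eqref{conc} give
\begin{equation}\label{hup}
G_{n+1}(w^s)\leq(\lambda+\delta)G_n(w^s)+3N_n(z)+O(n^3)\qquad\text{a.s.}
\end{equation}
We have $h_n\leq G_n(w^s)$, and $N_n(z)$ eventually vanishes on $\calS^c$. The upper bound therefore follows from Lemma \ref{small}.

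To see that the limit is below $2$, choose $s\in(0,1]$, $q<1$ and $z$ such that $Pw^s\leq qw^s$ outside $[0,z]$. This is possible because $\varphi'(0)<0$. The function $F=\min(1,(1+z)^sw^s)$ satisfies $PF\leq F$ everywhere, and $PF\leq qF$ outside $[0,z]$. On $[0,z]$ we have $P^{z+1}F<1=F$, since the chain can increase $z+1$ times in a row. Thus $P^{z+1}F\leq q'F$ with $q'<1$. As $w\leq F$, the sequence $2^{-n}\E[h_n]$ decays geometrically.

\subsection*{Proof of (e)}
We use the following theorem of Robbins and Siegmund \cite{RS}. If nonnegative adapted sequences satisfy $\E[U_{n+1}|\calF_n]\leq U_n+\alpha_n-\beta_n$, then $U_n$ converges and $\sum\beta_n<\infty$, a.s.\ on $\{\sum\alpha_n<\infty\}$.

Here $\varphi(2)<\varphi(1)\leq1$. By Lemma \ref{drift}, there are $q<1$ and $z$ such that
\[
Qw^2\leq qw^2+2\cdot\ind_{[0,z]},\qquad Qw\leq\varphi(1)w+Cw^2.
\]
The first inequality shows that $\sum G_n(w^2)<\infty$ a.s.\ on $\{\sum N_n(z)<\infty\}$. This event therefore coincides a.s.\ with $\calS^c$. The second then shows that, on $\calS^c$, the sequence $h_n$ converges, and that it is summable if $\varphi(1)<1$. If $\varphi(1)=1$, then $\sup_n\E[1/h_n]<\infty$ by Lemma \ref{lower}, so the limit is positive by Fatou's lemma.

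Since $a,b>1$, both $Y$ and $Z$ can be at least $2$. By (H.2), the event that $c_k\geq2^n$ for all $k\in\G_n$ has positive probability, and on it $G_n(w^2)\leq2^{-n}$. Stop $(G_j(w^2))_{j\geq n}$ at the first $j$ with $N_j(z)>0$. This gives a nonnegative supermartingale, which is at least $(1+z)^{-2}$ when it is stopped. The conditional probability of stopping is thus at most $(1+z)^22^{-n}$. Taking $n$ large, we obtain $\Pro(\calS^c)>0$.

\subsection*{Proof of (f)}
Multiply $S_n$ on both sides by $\diag(K_n,H_n)^{-1/2}$. By \eqref{Sn}, the result has trace at most $2$ and determinant $1-t_n^2/(K_nH_n)$. So we must prove that $\liminf K_nH_n/t_n^2>1$.

If $a+b<2$, the limit is $\E[1+T]\,\E[w(T)]>1$. If $a+b=2$ and $a\neq b$, then $ab<1$ and the limit is infinite. If $a=b=1$, the claim follows from (c) and $K_n\sim\ol c\,nt_n$. If $a+b>2$, use the Cauchy--Schwarz bound $h_j\geq4^j/k_j$. Lemma \ref{LLN} and Fatou's lemma give
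\[
\liminf_{n\to\infty}\frac{K_nH_n}{4^n}\geq\sum_{i,j\geq0}2^{-i-j}\,\ol a^{\,j-i}>4=\lim_{n\to\infty}\frac{t_n^2}{4^n},
\]
where the strict inequality comes from pairing $(i,j)$ with $(j,i)$.

If $\lambda>1$, then \eqref{growth} applies to $f=w$, by Lemma \ref{lower} and \eqref{hlow}. Hence $(h_n)$ is expanding. If $\lambda\leq1$, then $s=1$ in \eqref{hup}. On $\calS$, choose $1+\delta<r<R$ and iterate \eqref{hup}. Lemma \ref{small} gives $h_n=O(N_n(z))$, so that $h_n\asymp N_n(z)$ is again expanding. In both cases $H_n\asymp h_n$. Since $(K_n)$ is expanding by Lemma \ref{LLN}, so is $(S_n)$.\qed

\section{Proof of Proposition \ref{gauss}}

We couple each increment with a Gaussian vector, and then freeze the coefficients $\ell$ generations in advance. The coupling follows the methods of Yurinskii \cite{Yur} and of Berkes and Philipp \cite{BP}. The use of truncated variances goes back to \cite{FKK}, and \eqref{count} is modelled on the counting condition of \cite{JOP}.

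Set $B_n=I+\br_n$, which is $\calF_{n-1}$-measurable, and
\[
J_{n,j}=B_n^{-1/2}B_j^{1/2},\qquad\zeta_j=B_j^{-1/2}(M_j-M_{j-1}),\qquad
\calM_n=B_n^{-1/2}M_n=\sum_{j=1}^nJ_{n,j}\zeta_j.
\]
The conditional covariance of $\zeta_j$ is $\Delta_j=I-J_{j,j-1}J_{j,j-1}^t\leq I$, so that $\E\|\zeta_j\|^2\leq2p$. Up to a null set, $E$ is the increasing union, over integers $r\geq2$, of the events
\[
E\cap\big\{\|J_{n,j}\|\leq rq^{2(n-j)}\text{ for all }0\leq j\leq n\big\},\qquad q=1-1/r.
\]
We may therefore assume that $E$ is one of them.

\subsection*{Step 1: coupling of the increments}
We have
\[
\zeta_j=\sum_{k\in\G_{j-1}}\sum_{i=0}^{X_k}A_k\omega_{k,i},
\]
where $\omega_{k,0}=(\veps_{2k}-c,\veps_{2k+1}-d)^t$ and $\omega_{k,i}=(Y_{k,i}-a,Z_{k,i}-b)^t$ for $i\geq1$. Given $\calF_{j-1}$, these terms are independent and centered. Moreover,
\begin{equation}\label{gam}
\sum_{k\in\G_{j-1}}c_k\gamma_k^2\leq C\tr\Delta_j\leq C,\qquad\max_{k\in\G_{j-1}}\gamma_k\leq\|J_{j,0}\|\leq rq^{2j}\quad\text{on }E.
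\end{equation}
Let $\mu$ be the law of $\|\omega_{1,0}\|+\|\omega_{1,1}\|$. With $\psi(t)=\min(t,t^3)$, put
\[
\beta_j=\sum_{k\in\G_{j-1}}c_k\int\psi(\gamma_ky)\,\mu(dy).
\]
By \eqref{gam}, on $E$ we have $\beta_j\leq C\int y^2\min(1,rq^{2j}y)\mu(dy)\to0$. Under the moments in (H.3), this bound is summable in $j$. Under \eqref{count}, we have $\nu(y)\leq Cy^2$ for all $y>0$, since $\nu$ vanishes below $1$. Then
\[
\sum_{k\geq1}c_k\psi(\gamma_ky)=\int_0^\infty\psi'(t)\nu(y/t)\,dt\leq4Cy^2.
\]
Under either additional hypothesis, we thus have $\sum\beta_j<\infty$ a.s.\ on $E$.

Replace each $\omega_{k,i}$ by $\omega_{k,i}\ind_{\{\gamma_k\|\omega_{k,i}\|\leq1\}}$ and center it conditionally. This turns $\zeta_j$ into a vector $\zeta_j'$ with $\E[\|\zeta_j-\zeta'_j\|\,|\calF_{j-1}]\leq2\beta_j$. The conditional third absolute moments of its terms add up to at most $8\beta_j$. Its conditional covariance $\Delta'_j$ satisfies $\Delta'_j\leq\Delta_j$ and, on $E$,
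\[
\|\Delta_j-\Delta'_j\|\leq C\int y^2\ind_{\{rq^{2j}y>1\}}\mu(dy)\to0.
\]

Fix $\ell\geq2$ and $\delta=\ell^{-2}$. Let $A$ be a closed set and $A^\delta$ its closed $\delta$-neighborhood. Convolution gives a smooth function between $\ind_A$ and $\ind_{A^\delta}$, whose first three derivatives are bounded independently of $A$. Apply it to $\zeta_j$, pass to $\zeta'_j$, and replace the terms of $\zeta'_j$ one at a time by Gaussian vectors with the same covariance. Taylor's formula yields
\[
\Pro(\zeta_j\in A|\calF_{j-1})\leq\calN(0,\Delta'_j)(A^\delta)+C_\delta\beta_j.
\]
Strassen's theorem \cite[Section 11.6]{Dudley} states that two laws related in this way for all closed $A$ can be coupled so that the distance exceeds $\delta$ with probability at most $C_\delta\beta_j$.

The $\sigma$-field $\calF_{j-1}$ has countably many atoms. On each of them we realize this coupling from $\zeta_j$ and an additional independent uniform variable. Let $\calG_j$ be generated by $\calF_j$ and the first $j$ uniform variables. We obtain standard Gaussian vectors $\bg_j$, measurable for $\calG_j$ and independent of $\calG_{j-1}$, such that
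\begin{equation}\label{bad}
F_j=\big\{\|\zeta_j-(\Delta'_j)^{1/2}\bg_j\|>\delta\big\}\quad\text{satisfies}\quad\Pro(F_j|\calG_{j-1})\leq C_\delta\beta_j.
\end{equation}

\subsection*{Step 2: freezing the coefficients}
For $n>\ell$, let $m=n-\ell$. Put $\ol B_j=\E[B_j|\calF_m]$ for $m<j\leq n$, and define $\ol J_{n,j}$ and $\ol\Delta_j$ from these matrices as above. By \eqref{pred} and \eqref{root}, the differences $\ol J_{n,j}-J_{n,j}$ and $\ol\Delta_j-\Delta_j$ tend to zero a.s.\ on $E$ for $m+2\leq j\leq n$. Set
\[
\calM_n^*=\ol J_{n,m+1}\bg_{m+1}+\sum_{j=m+2}^n\ol J_{n,j}\ol\Delta_j^{\,1/2}\bg_j.
\]
Given $\calG_m$, this vector is centered Gaussian with covariance
\[
\ol B_n^{\,-1/2}\Big(\ol B_{m+1}+\sum_{j=m+2}^n(\ol B_j-\ol B_{j-1})\Big)\ol B_n^{\,-1/2}=I.
\]
We also have $\ol J_{n,m+1}=J_{n,m+1}+o(1)$. The square root is uniformly continuous on bounded sets of nonnegative matrices. Hence, a.s.\ on $E$ and outside $F_{m+2}\cup\cdots\cup F_n$,
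\begin{equation}\label{approx}
\|\calM_n-\calM_n^*\|\leq r\sum_{j\leq m+1}q^{2(n-j)}\big(\|\zeta_j\|+\|\bg_j\|\big)+\frac1\ell+o(1)\sum_{j=m+1}^n\|\bg_j\|.
\end{equation}

We now return to $e_n=D_n\calM_n$, where $D_n=\Sigma_{n-1}^{-1}B_n^{1/2}$. Let $\ol\Sigma=I+\E[\Sigma_{n-1}|\calF_m]$ and $\ol D_n=\ol\Sigma^{\,-1}\ol B_n^{\,1/2}$. In
\[
D_n^{-1}\ol D_n=\big(B_n^{-1/2}\Sigma_{n-1}^{1/2}\big)\big(\Sigma_{n-1}^{1/2}\ol\Sigma^{\,-1}\Sigma_{n-1}^{1/2}\big)\big(\Sigma_{n-1}^{-1/2}\ol B_n^{\,1/2}\big),
\]
the middle factor tends to $I$ on $E$. The outer factors are bounded and their product tends to $I$. Hence $D_n^{-1}\ol D_n\to I$ and $\ol D_n\ol D_n^{\,t}\sim\calV_n$. The matrix $O_n=(\ol D_n\ol D_n^{\,t})^{-1/2}\ol D_n$ is orthogonal and $\calF_m$-measurable. By \eqref{root}, a.s.\ on $E$,
\begin{equation}\label{rot}
\calZ_n=(O_n+o(1))\calM_n,\qquad e_n=\ol D_n(I+o(1))\calM_n,\qquad\|U\ol D_n\|^2\sim\|U\calV_nU^t\|.
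\end{equation}
The vector $\calZ_n^*=O_n\calM_n^*$ is standard Gaussian, $\calG_n$-measurable and independent of $\calG_{n-\ell}$. \emph{Along each residue class modulo $\ell$, the vectors $\calZ_n^*$ are therefore i.i.d.}

\subsection*{Step 3: the central limit theorem}
Since $\E\|\zeta_j\|^2\leq2p$, we have $\zeta_j=O(j)$ a.s., and so $\calZ_n=O(n)$ a.s.\ on $E$. By \eqref{bad} and $\beta_j\to0$, we have $\Pro(E\cap F_j)\to0$. The first term on the right of \eqref{approx} has mean at most $Cq^{2\ell}$, with $C$ independent of $n$ and $\ell$. For a bounded Lipschitz function $f$, it follows from \eqref{approx} and \eqref{rot} that
\[
\limsup_{n\to\infty}\E\big[|f(\calZ_n)-f(\calZ_n^*)|\ind_E\big]\leq C_f(q^{2\ell}+1/\ell).
\]
Since $\Pro(E|\calF_{n-\ell})\to\ind_E$ in $L^1$, we also have $\E[f(\calZ_n^*)\ind_E]\to\E[f(\bg)]\Pro(E)$. Letting $\ell\to\infty$ proves (CLT).

\subsection*{Step 4: the almost sure laws}
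Suppose that $\sum\beta_j<\infty$ on $E$. By the conditional Borel--Cantelli lemma, only finitely many $F_j$ occur there, so that $\|\zeta_j\|\leq1+\|\bg_j\|$ eventually. Let $\Theta_n=\sum_{j\leq n}q^{n-j}(1+\|\bg_j\|)$. Then $\calM_n=O(\Theta_n)$. By \eqref{approx} and \eqref{rot}, a.s.\ on $E$ and for large $n$,
\begin{equation}\label{final}
\max\big(\|\calM_n-\calM_n^*\|,\|\calZ_n-\calZ_n^*\|\big)\leq\eta_\ell\Theta_n,\qquad\eta_\ell=2rq^{\ell-1}+2/\ell.
\end{equation}
The vectors $\bg_j$ are i.i.d. Their Gaussian tails, Jensen's inequality and the strong law of large numbers give, for $s\geq1$ and almost surely,
\[
\limsup_{n\to\infty}\frac{\Theta_n}{\sqrt{2\log n}}\leq\frac1{1-q},\qquad
\limsup_{n\to\infty}\frac1n\sum_{k=1}^n\Theta_k^s\leq\frac{\E[(1+\|\bg\|)^s]}{(1-q)^s}.
\]
These bounds do not depend on $\ell$, while $\eta_\ell\to0$.

The strong law applies to $f(\calZ_n^*)$ along each residue class. Letting $\ell\to\infty$ in \eqref{final}, we obtain (QSL) for bounded Lipschitz $f$. The averages of $\|\calZ_k\|^s$ are bounded for every $s$, so (QSL) extends to continuous functions of polynomial growth.

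By the Borel--Cantelli lemmas, an i.i.d.\ standard Gaussian sequence divided by $\sqrt{2\log n}$ is bounded and has the unit ball as its set of limit points. With \eqref{final}, this proves the first part of (LIL). For the second part, let $v_n$ be an $\calF_{n-\ell}$-measurable unit vector maximizing $\|U\ol D_nv\|$. For every $x$,
\[
|v_n^tx|\leq\|U\ol D_nx\|/\|U\ol D_n\|\leq\|x\|.
\]
Along each residue class, both $(\calM_n^*)$ and $(v_n^t\calM_n^*)$ are i.i.d.\ standard Gaussian. After division by $\sqrt{2\log n}$, their norms thus have upper limit one. We conclude by \eqref{rot} and \eqref{final}.\qed

\section{Proof of Theorems \ref{main} and \ref{ergodic}}

We apply Proposition \ref{gauss} with $E=\calE$. By Proposition \ref{info}(f), the sequence $(\Sigma_n)$ is expanding on $\calE$, and
\begin{equation}\label{order}
\Sigma_{n-1}\asymp\br_n\asymp\calV_n^{-1}\asymp I_2\otimes\diag(K_{n-1},H_{n-1}).
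\end{equation}

Let us check \eqref{pred}. Each entry of $\Sigma_{n-1}$ or $\br_n$ has the form $\sum_{j<n}G_j(f)$, and conditioning on $\calF_{n-\ell}$ changes fewer than $\ell$ of its terms. We estimate the change by \eqref{conc} for bounded functions, and by \eqref{mean} for affine ones. Call $a,b$ the slopes and $c,d$ the intercepts.
\begin{itemize}
\item For two slopes, $f$ is an affine function plus a bounded one. The change is $o(K_{n-1})$.
\item For a slope and an intercept, $f$ is bounded. The change is $o(t_{n-1})$, and $t_{n-1}\leq\sqrt{K_{n-1}H_{n-1}}$.
\item For two intercepts, $|f|\leq Cw$. The change is $o(H_{n-1})+O(n^3)$, which is $o(H_{n-1})$ on $\calE$.
\end{itemize}
In view of \eqref{order}, this proves \eqref{pred}. We obtain (CLT), and also $\|\wh\theta_n-\theta\|^2=O(n^2/H_{n-1})\to0$ a.s.\ on $\calE$.

If $ab\geq1$, then (H.3) gives (LIL) and (QSL). If $ab<1$, we verify \eqref{count}. By \eqref{order} and Proposition \ref{info}(a),
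\[
\gamma_k^2\leq C\Big(\frac1{K_n}+\frac1{2^nc_k^2}\Big)\qquad(k\in\G_n).
\]
Hence $\gamma_k\geq1/y$ forces $K_n\leq Cy^2$ or $c_k\leq Cy2^{-n/2}$. The cells of the first kind contribute at most $Cy^2$ to $\nu(y)$. Those of the second kind exist only when $2^{n/2}\leq Cy$, and they contribute at most $Cy2^{n/2}$ in generation $n$. Their total contribution is again $O(y^2)$. The last assertion of Theorem \ref{main} follows from (LIL) and \eqref{order}, with $U=I$ and with $U$ the projection on the slopes.

For Theorem \ref{ergodic}, it is enough to show that $t_{n-1}\calV_n\to\calV$ a.s. Indeed, we then have $\sqrt{t_{n-1}}(\wh\theta_n-\theta)=(\calV^{1/2}+o(1))\calZ_n$, and Theorem \ref{main} gives the three conclusions.

If $a+b<2$, then Lemma \ref{LLN} applies to bounded and to affine functions. Thus $\Sigma_{n-1}/t_{n-1}\to\Lambda$ and $\br_n/t_{n-1}\to L$, and $\Lambda$ is invertible since $T$ is nondegenerate. If $a+b\geq2$, then $K_n/t_n\to\infty$. Multiplied on both sides by $I_2\otimes\diag(K_{n-1},t_{n-1})^{-1/2}$, the matrices $\Sigma_{n-1}$ and $\br_n$ converge respectively to
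\[
I_2\otimes\diag(1,\E[w(T)])\quad\text{and}\quad\Gamma_0\otimes\diag(1,0)+\E[w(T)^2\Gamma(T)]\otimes\diag(0,1).
\]
In both cases $t_{n-1}\calV_n\to\calV$.\qed

\section{Proof of Theorem \ref{beyond}}

Let $M'_n=\sum_{k\in\T_{n-1}}W_k$ and $M''_n=\sum_{k\in\T_{n-1}}W_k/c_k$. As in \cite{WW}, we regress on $(c_k,1)$. Put
\[
\alpha_n=(\wh a_n-a,\wh b_n-b)^t,\qquad\beta_n=(\wh c_n-c,\wh d_n-d)^t-\alpha_n.
\]
Write $K,H,t$ for $K_{n-1},H_{n-1},t_{n-1}$, and let $r_n=t/\sqrt{KH}$. The normal equations are $K\alpha_n+t\beta_n=M'_n$ and $t\alpha_n+H\beta_n=M''_n$. Hence
\begin{equation}\label{normal}
\begin{aligned}
(1-r_n^2)\sqrt K\alpha_n&=M'_n/\sqrt K-r_nM''_n/\sqrt H,\\
(1-r_n^2)\sqrt H\beta_n&=M''_n/\sqrt H-r_nM'_n/\sqrt K.
\end{aligned}
\end{equation}
Since $(a+b)\varphi(1)\geq4$, we have $a+b\geq4$, strictly if $\varphi(1)<1$. Lemma \ref{LLN} and Proposition \ref{info}(e) give $r_n=O(n^{-1/2})$ a.s.\ on $\calS^c$.

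The bracket of $M''_n$ is $O(H)$. A real square integrable martingale with bracket $s_n$ converges when $s_\infty<\infty$, and is $O(\sqrt{s_n}\log s_n)$ otherwise \cite[Theorem 1.3.15]{Duflo}. Thus, a.s.\ on $\calS^c$, we have $M''_n=O(\sqrt H\log n)$, and $M''_n$ converges if $\varphi(1)<1$.

\subsection*{Proof of (i)}
Apply Proposition \ref{gauss} with $\phi=1$ on the whole space. Then $\Sigma_n=K_nI_2$ is expanding, $\br_n\sim K_{n-1}\Gamma_0$, and \eqref{pred} follows from \eqref{mean}. Condition \eqref{count} holds because $\gamma_k^2\leq C/K_n$ for $k\in\G_n$. Hence $(M'_n/K,\Gamma_0/K)$ has the three properties, and in particular $M'_n=O(\sqrt{K\log n})$. The same application with $E=\calS^c$ gives them on $\calS^c$. There, \eqref{normal} yields
\begin{equation}\label{equiv}
\sqrt K\alpha_n=\frac{M'_n}{\sqrt K}+o(1),\qquad\sqrt H\begin{pmatrix}\wh c_n-c\\\wh d_n-d\end{pmatrix}=\frac{M''_n}{\sqrt H}+o(1)\qquad\text{a.s.}
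\end{equation}
The first relation proves (i).

\subsection*{Proof of (ii)}
Strong consistency follows from \eqref{equiv} on $\calS^c$, and from Theorem \ref{main} on $\calS$. On $\calS$ we have $h_n\to h_\infty:=\infty$. Fix $y>0$ with $\Pro(h_\infty=y)=0$, and consider the martingale
\[
M^y_n=\sum_{j<n}\ind_{\{h_j\leq y\}}(M''_{j+1}-M''_j).
\]
The conditional covariance of $M''_{j+1}-M''_j$ is $h_j\Gamma_0+O(G_j(w^2))$, and $G_j(w^2)\to0$ on $\calS^c$. Hence $\langle M^y\rangle_n/n\to h_\infty\ind_{\{h_\infty<y\}}\Gamma_0$ almost surely.

Each increment of $M^y$ is a weighted sum of the conditionally independent vectors $\omega_{k,i}$ of Section 9, and the squared weights add up to at most $y$. Split each $\omega_{k,i}$ into a centered bounded part and a centered part of small variance. This splits the increments into a part bounded in $L^4$ and a part uniformly small in $L^2$. Their squares are thus uniformly integrable, and Lindeberg's condition holds.

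Under these two conditions, $M_n^y/\sqrt n$ converges stably to a mixed Gaussian law whose covariance is the limit of $\langle M^y\rangle_n/n$ \cite[Corollary 3.1]{HH}. On $\{h_\infty<y\}$, the difference $M''_n-M^y_n$ is eventually constant and $H\sim nh_\infty$. We let $y\to\infty$ and use \eqref{equiv}.

\subsection*{Proof of (iii), first part}
By \eqref{equiv}, on $\calS^c$ we have $\wh c_n-c\to\Xi/H_\infty$, where $\Xi=\lim\sum_{k\in\T_n}V_{2k}/c_k$. Suppose that $\Xi=0$ a.s.\ on $\calS^c$. Call $x$ attainable if $\Pro(X_k=x)>0$ for some $k$, and recall that $\Pro_x(\calS^c)>0$ for all $x$.

Condition on an atom of $\calF_n$ and on $\calS^c$. The subtrees rooted in $\G_n$ remain independent, and their contributions to $\Xi$ have a constant sum. Each contribution is therefore constant. So, for attainable $x$, the variable $\Xi$ equals a constant $m(x)$ under $\Pro_x(\cdot|\calS^c)$. For every possible pair $(x',x'')$ of daughters of $x$,
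\[
m(x)=\frac{x'-ax-c}{1+x}+m(x')+m(x'').
\]
Let $y_0<y_0+j$ be two possible values of $Y$, and let $e$ be a possible value of $\veps_2$. With $x''$ fixed, $x'$ can take all the values $e+xy_0+ij$, $0\leq i\leq x$. Hence
\begin{equation}\label{diff}
m(x'+j)-m(x')=-\frac j{1+x}\qquad\text{for }x'=e+xy_0+ij,\quad0\leq i<x.
\end{equation}
Attainable values are unbounded. Among the possible daughters of a large one, we find attainable values $x$ and $x+j$ with $x>y_0$. Apply \eqref{diff} to the mother $x$ with $i=y_0$, and to the mother $x+j$ with $i=0$. The left sides coincide and the right sides do not, a contradiction.

\subsection*{Proof of (iii), second part}
Let $\Pro'$ be the law of the process in which each $\veps_{2k}$ is increased by $j$ times an independent fair bit. Then (H.1) and (H.2) still hold, and $c$ becomes $c+j/2$.

We use the Bernoulli part decomposition of McDonald \cite{McD}. For some $p>0$, the variable $Y$ can be generated by taking, with probability $p$, the value $y_0$ plus $j$ times a fair bit, and by using another law otherwise. In a mother of value $x$, the number $N$ of parasites using a bit is binomial with parameters $x$ and $p$. Given $N$ and all the other variables, the daughters are determined by the number $i$ of bits equal to one. There are $N$ bits under $\Pro$ and $N+1$ bits under $\Pro'$. The likelihood ratio of $i$ is $2(N+1-i)/(N+1)$, and its second moment under $\Pro'$ is $1+1/(N+1)$. Moreover $\E[1/(N+1)]\leq w(x)/p$. By Jensen's inequality, the likelihood ratio of the pair of daughters has second moment at most $1+w(x)/p$ under $\Pro'$.

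Let $\mathcal L_n$ be the density of $\Pro$ with respect to $\Pro'$ on $\calF_n$. The last bound shows that $\mathcal L_n^2\exp(-H_{n-1}/p)$ is a $\Pro'$-supermartingale of mean at most one. By the Cauchy--Schwarz inequality, for all $A\in\calF_n$ and $y>0$,
\[
\Pro(A\cap\{H_\infty\leq y\})\leq\E'\big[\mathcal L_n\ind_A\ind_{\{H_{n-1}\leq y\}}\big]\leq e^{y/(2p)}\,\Pro'(A)^{1/2}.
\]
An estimator which tends to $c+j/2$ in $\Pro'$-probability therefore tends to the same value in probability under $\Pro(\cdot|\calS^c)$. Since $\Pro(\calS^c)>0$, it is not consistent under $\Pro$.\qed

\end{document}
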